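# ASYMPTOTIC NORMALITY OF THE FULL SUBCLASSIFICATION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

*Abstract:* The full subclassification estimator divides a sample at quantiles of the estimated propensity score, using as many subclasses as possible while keeping treated and control units in each. Wang, Zhang, Richardson and Zhou proposed it, and proved root-$N$ consistency of subclassification for certain deterministic numbers of subclasses under uniform positivity. We show that the number the estimator actually selects lies outside their range. We then prove that the estimator is asymptotically linear and normal, and give a consistent variance estimator. The propensity score model is fitted on the same sample and need only order the units correctly. Neither uniform positivity nor smoothness of the outcome regression is required. With $r$ moments of the outcomes and $\gamma$ moments of the inverse propensity scores, it suffices that $1/r+1/(1+\gamma)<1/2$, and the constant $1/2$ cannot be increased. For a deterministic number of subclasses we also obtain asymptotic normality. With Lipschitz regressions the required growth drops from $N^{1/2}$ to the sharp order $N^{1/4}$.

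## 1 Introduction

Subclassification on the propensity score is one of the oldest ways of adjusting for observed confounders (Rosenbaum and Rubin, 1983, 1984). It uses the fitted scores only to sort the units, so it never inverts a fitted probability close to zero. With a fixed number $K$ of subclasses it is generally inconsistent (Lunceford and Davidian, 2004). The analyst must therefore let $K$ depend on the sample, for example by minimizing an approximate mean squared error (Orihara and Hamada, 2021).

Wang, Zhang, Richardson and Zhou (2016), henceforth WZRZ, proved that the estimator of the average treatment effect (ATE) is root-$N$ consistent for deterministic sequences satisfying
$$K/\sqrt N\to\infty,\qquad K\log K/N\to0. \tag{1.1}$$
They assume a correct model, scores bounded away from 0 and 1, and a bound on the correlation between subclasses that they verify under sample splitting. For practice they recommend $K_{\max}$, the largest $K$ for which the estimator is defined, and call the result the full subclassification estimator. They give a limit distribution only for an augmented estimator with a correct outcome model. Ding (2023, §11.1.2) notes that a rigorous theory is still lacking, both for the choice $K_{\max}$ and for the robustness that comes from using only the ordering.

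In this paper we derive the limit distribution of the full subclassification estimator. First, we obtain an asymptotically linear expansion at the random value $K_{\max}$, with no sample splitting and no correlation assumption. Second, we replace uniform positivity by a sharp moment condition, and allow the fitted model to have the wrong link. Third, we find the size of $K_{\max}$ and show that it violates (1.1) under uniform positivity. Fourth, we prove the same expansion for deterministic $K$ over a range larger than (1.1).

Section 2 reviews the estimators. Section 3 states the results and compares them with those for matching and isotonic weighting. Section 4 evaluates the limit in the simulation design of WZRZ, and Section 5 discusses what remains open. Proofs are in the Supplementary Materials.

## 2 Background

### 2.1 The propensity score

We observe $N$ independent copies of $(Z,X,Y)$, where $Z\in\{0,1\}$ is the treatment, $X$ the covariates, and $Y=ZY(1)+(1-Z)Y(0)$. The target is $\Delta=E\{Y(1)-Y(0)\}$, and $e(X)=\mathrm{pr}(Z=1\mid X)$ is the propensity score.

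**Assumption 1.** (Strong ignorability) $Z$ is independent of $\{Y(0),Y(1)\}$ given $X$.

The analyst fits a working model $\pi(x;b)\in(0,1)$, $b\in\mathbb R^d$. The estimate $\hat\beta$ solves
$$\sum_{i=1}^N\psi(Z_i,X_i;b)=0,\qquad \psi(z,x;b)=h(x;b)\{z-\pi(x;b)\}, \tag{2.1}$$
and has probability limit $\beta$. Maximum likelihood corresponds to $h=\partial_b\operatorname{logit}\pi$.

**Assumption 2.** (Correct ordering) $e(x)=G\{\pi(x;\beta)\}$ for a strictly increasing function $G:(0,1)\to(0,1)$, which may be unknown.

The model is correct when $G$ is the identity. Li and Duan (1989) give design conditions under which a fit with the wrong link still recovers the direction of a linear index.

### 2.2 Propensity score subclassification estimators

Sort the units by $\pi(X_i;\hat\beta)$, breaking ties by their original index. Let $\mathcal P_K$ be the partition of the ranks into the subclasses
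$$\{\lfloor (k-1)N/K\rfloor+1,\dots,\lfloor kN/K\rfloor\},\qquad k=1,\dots,K.$$
A subclass $B$ has $n_B$ units. Of these, $n_{zB}$ have $Z=z$, and their mean outcome is $\bar Y_{zB}$. Call a set of ranks *pure* if all its units have the same treatment, and call $K$ *admissible* if no subclass of $\mathcal P_K$ is pure. For admissible $K$,
$$\hat\Delta_K=\sum_{B\in\mathcal P_K}\frac{n_B}{N}(\bar Y_{1B}-\bar Y_{0B}),$$
and otherwise we set $\hat\Delta_K=0$. Let $K_{\max}$ be the largest admissible $K$, or 1 if there is none. The full subclassification estimator is $\hat\Delta_{FS}=\hat\Delta_{K_{\max}}$.

## 3 Methodology

Throughout this section we maintain Assumptions 1 and 2 and the regularity conditions S1–S3 of the Supplementary Materials. The latter hold for a correct logistic model fitted by maximum likelihood if $E(XX^\top)$ is finite and nonsingular, and one covariate with nonzero coefficient has a density given the others.

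### 3.1 The full subclassification estimator

**Assumption 3.** (Moments) $E|Y(z)|^r<\infty$ for $z=0,1$ and $E\big([e(X)\{1-e(X)\}]^{-\gamma}\big)<\infty$, where $r,\gamma\in(0,\infty)$ satisfy
$$\frac1r+\frac1{1+\gamma}<\frac12 .$$

This forces $r>2$, $\gamma>1$ and $2/r+1/\gamma<1$. Under uniform positivity any $r>2$ suffices, and for bounded outcomes any $\gamma>1$ suffices.

Write $e=e(X)$, $m_z=E\{Y(z)\mid e\}$ and $\varepsilon_z=Y(z)-m_z$. Let $\dot\eta(x;b)=\partial_b\operatorname{logit}G\{\pi(x;b)\}$, $\psi=\psi(Z,X;\beta)$ and $A=-E\{\partial_b\psi(Z,X;\beta)\}$. Define
$$\phi=\frac{Z\varepsilon_1}{e}-\frac{(1-Z)\varepsilon_0}{1-e}+m_1-m_0-\Delta,\qquad c=E\big[\{(1-e)\varepsilon_1+e\varepsilon_0\}\dot\eta(X;\beta)\big].$$

**Theorem 1.** *Under Assumption 3, $K_{\max}$ is admissible with probability tending to one, and*
$$\sqrt N(\hat\Delta_{FS}-\Delta)=\frac1{\sqrt N}\sum_{i=1}^N(\phi_i-c^\top A^{-1}\psi_i)+o_p(1). \tag{3.1}$$
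*Hence $\sqrt N(\hat\Delta_{FS}-\Delta)\to_d N(0,\sigma^2)$, where $\sigma^2=E(\phi-c^\top A^{-1}\psi)^2$. For a correct model fitted by maximum likelihood, $A$ is the Fisher information and $\sigma^2=E\phi^2-c^\top A^{-1}c$.*

If $E\{Y(z)\mid X\}$ depends only on $e(X)$ for $z=0,1$, then $c=0$ and $\sigma^2$ is the efficiency bound of Hahn (1998). The next result shows that Assumption 3 is sharp up to its boundary.

**Proposition 1.** *Let $r\ge2$, $\gamma\ge1$ and $1/r+1/(1+\gamma)>1/2$. There is a distribution with these moments, a correct logistic model satisfying S1–S3, and $\sigma^2<\infty$, for which $\sqrt N(\hat\Delta_{FS}-\Delta)$ is not bounded in probability.*

### 3.2 Choice of the number of subclasses

Let $e_*=\operatorname{ess\,inf}\min\{e(X),1-e(X)\}$ and $\kappa=-\log(1-e_*)$. Uniform positivity is equivalent to $\kappa>0$.

**Theorem 2.** *We have $K_{\max}\log N/N\to_p\kappa$. For $0<\kappa'<\kappa$, with probability tending to one every $K\le\kappa'N/\log N$ is admissible.*

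Under uniform positivity, therefore, $K_{\max}\log K_{\max}/N\to_p\kappa>0$. WZRZ check the first condition in (1.1) for $K_{\max}$, but the second fails. Their theorem thus does not cover $\hat\Delta_{FS}$, even if the randomness of $K_{\max}$ is ignored.

For deterministic $K$ we use the moment, positivity and quantile conditions of WZRZ.

**Theorem 3.** *Suppose that $EY(z)^2<\infty$ for $z=0,1$, that $\kappa>0$, and that $e(X)$ has a Lipschitz quantile function. Let $K=K(N)$ be deterministic with $\limsup K\log N/N<\kappa$. Then $\hat\Delta_K$ has the expansion (3.1) in each of the following cases:*

*(i) $\liminf K/\sqrt N>0$;*

*(ii) $K^{1+\alpha}/\sqrt N\to\infty$ for some $\alpha\in(0,1]$, and the functions $u\mapsto E[Y(z)\mid G\{\pi(X;b)\}=u]$ have versions that are $\alpha$-Hölder on $(0,1)$, uniformly for $b$ near $\beta$.*

*For $\alpha=1$ the rate is sharp. There is a distribution satisfying the other conditions for which (3.1) fails whenever $K\to\infty$ and $K=O(N^{1/4})$.*

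By Theorem 2, the constant $\kappa$ cannot be increased either.

### 3.3 Application to variance estimation

For unit $i$ in the subclass $B\in\mathcal P_{K_{\max}}$, let
$$\hat\phi_i=\frac{n_B}{n_{1B}}Z_i(Y_i-\bar Y_{1B})-\frac{n_B}{n_{0B}}(1-Z_i)(Y_i-\bar Y_{0B})+\bar Y_{1B}-\bar Y_{0B}-\hat\Delta_{FS}.$$

**Theorem 4.** *Under Assumption 3, for a correct model fitted by maximum likelihood,*
$$\hat\sigma^2=\min_{a\in\mathbb R^d}\frac1N\sum_{i=1}^N\{\hat\phi_i-a^\top\psi(Z_i,X_i;\hat\beta)\}^2\to_p\sigma^2 .$$

When $\sigma^2>0$, one least squares fit thus gives asymptotically valid Wald intervals, with no tuning parameter and no outcome model.

### 3.4 Relation to matching and isotonic weighting schemes

The variance $E\phi^2-c^\top A^{-1}c$ is known from other estimators. Building on Abadie and Imbens (2016), He and Han (2023) obtain it for propensity score matching with a diverging number of matches. They note that it is smaller than the variance for any fixed number of matches. Both papers discretize $\hat\beta$ and assume uniform positivity, bounded covariates and Lipschitz regressions. Liu and Qin (2022) group units by isotonic regression on an estimated index. They obtain expansions of the same type as (3.1), allowing an unknown link, under uniform positivity, compact support and smoothness. Cattaneo and Farrell (2011) prove asymptotic linearity for subclassification on the covariates.

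The distinctive difficulty here is that the subclasses can have only logarithmic size, and are selected twice by the treatment data, through $\hat\beta$ and through $K_{\max}$. Changing one treatment indicator can move all the subclass boundaries. Like Abadie and Imbens (2016), we begin under a contiguous law for which a nearby parameter value is the true one. We handle $K_{\max}$ by showing that it depends on few runs of equal treatments. This step uses a leave-two-out identity of the kind found in stability arguments (Rogers and Wagner, 1978). We then pass to the exact $\hat\beta$ by a change of variables, in the spirit of density formulas for roots of estimating equations (Skovgaard, 1990). Theorem 2 is a relative of the longest-run law of Erdős and Rényi (1970).

## 4 Application to a simulation design

In the simulations of WZRZ, $X\sim N(0,I_4)$ and $\operatorname{logit}e(X)=-X_1+0.5X_2-0.25X_3-0.1X_4$. The outcomes are $Y(1)=210+a(X)+\epsilon$ and $Y(0)=200-a(X)/2+\epsilon$, where $a(X)=13.7(2X_1+X_2+X_3+X_4)$ and $\epsilon$ is standard normal. Uniform positivity fails, but Assumption 3 holds.

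The index has variance $1.3225$. The variable $a(X)$ is a multiple of the index, with variance $485.7$, plus an independent part with variance $828.1$. Therefore
$$\sigma^2\approx2.25(485.7)+\{1+\exp(0.66125)\}\{1.25(828.1)+2\}-\frac{828.1}{16E\{e(1-e)\}}\approx62^2 .$$
This predicts standard errors of about $0.88$ and $0.62$ at $N=5000$ and $N=10000$. WZRZ report root mean squared errors of $0.92$ and $0.65$.

## 5 Discussion

Taking as many subclasses as the data allow has no first-order cost relative to the deterministic choices in Theorem 3. It also remains valid without uniform positivity.

Our conditions do not formally contain those of WZRZ. We drop their correlation assumption, but require the estimating equation (2.1) and one continuous covariate. The latter is also assumed by Abadie and Imbens (2016) and He and Han (2023). We do not treat the boundary $1/r+1/(1+\gamma)=1/2$, working models that order the units incorrectly, or the bootstrap.

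---

# SUPPLEMENTARY MATERIALS

## S1 Regularity conditions and notation

Write $e(x;b)=G\{\pi(x;b)\}$, and let $\mathcal B$ be an open ball centred at $\beta$.

**Assumption S1.** (Smoothness) $\operatorname{logit}e(x;b)$ is continuously differentiable in $b\in\mathcal B$, and $\sup_{b\in\mathcal B}|\dot\eta(x;b)|\le H(x)$ with $EH(X)^2<\infty$.

**Assumption S2.** (One continuous covariate) $X=(W,V)$, where $W$ takes values in an open set $\mathcal W\subset\mathbb R$ and has a Lebesgue density given $V$. For each $v$, the functions $\pi$ and $h$ are continuously differentiable in $(w,b)\in\mathcal W\times\mathcal B$. Also $\partial_w\pi(X;\beta)\ne0$ almost surely.

**Assumption S3.** (First step) $\hat\beta\to_p\beta$, and $\hat\beta$ solves (2.1) with probability tending to one. Also $E\psi=0$, $E|\psi|^2<\infty$, $E\sup_{b\in\mathcal B}|\partial_b\psi(Z,X;b)|<\infty$, and $A$ is nonsingular. No proper linear subspace contains $h(X;\beta)$ almost surely.

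A Taylor expansion gives $\sqrt N(\hat\beta-\beta)=N^{-1/2}\sum_iA^{-1}\psi_i+o_p(1)$.

A level set of a $C^1$ function of one variable contains only countably many points where the derivative is nonzero. Hence $e(X)$ has a continuous distribution function $F$, its quantile function $q$ is strictly increasing, and $\xi=F\{e(X)\}$ is uniform.

**Conventions.** Positive constants $C,c_0$ may change between occurrences, and "w.h.p." means with probability tending to one. For a given $b$ we sort the sample by $\pi(\cdot;b)$, index units by rank, and put $p_i=e(X_i;b)$, so that $p_1\le\dots\le p_N$. Purity and $K_{\max}$ refer to this ordering. An *interval* is a set of consecutive ranks. For $f\in\mathbb R^N$, $\bar f_B$ is the mean over $B$ and $\|f\|_B^2=\sum_{i\in B}f_i^2$.

**Local laws.** Call $b$ *local* if $b=\beta+t/\sqrt N$ with $t$ fixed. Let $\mathcal X$ be generated by all covariates and potential outcomes. Let $\mathrm{pr}_b$ leave their law unchanged and make the $Z_i$ independent Bernoulli$(p_i)$ given $\mathcal X$. Since $\max_iH(X_i)=o_p(\sqrt N)$, for each fixed $\varrho$,
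$$\frac{p_i}{e(X_i)}\to_p1,\qquad\frac{1-p_i}{1-e(X_i)}\to_p1,\qquad\text{uniformly in $i$ and }|b-\beta|\le\varrho/\sqrt N. \tag{S1.1}$$
For local $b$, the second moment of $d\mathrm{pr}/d\mathrm{pr}_b$ under $\mathrm{pr}_b$, given $\mathcal X$, is
$$\prod_i\Big[1+\frac{\{e(X_i)-p_i\}^2}{p_i(1-p_i)}\Big].$$
This is w.h.p. at most $\exp\{C|b-\beta|^2\sum_iH(X_i)^2\}=O_p(1)$. By Cauchy–Schwarz, whatever holds w.h.p. under $\mathrm{pr}_b$ also holds w.h.p. under $\mathrm{pr}$.

**Zones.** Let $\psi_w=\partial_w\psi(Z,X;\beta)$ and $\Gamma=\psi_w\psi_w^\top/(1+|\psi_w|^2)$. Suppose $a^\top\psi_w=0$ almost surely. Then $a^\top\partial_wh\,(z-\pi)=a^\top h\,\partial_w\pi$ for both values of $z$, so $a^\top h=0$ almost surely and $a=0$. Thus $E\Gamma$ is positive definite.

For an integer $k_0$ and $s\in\{1,2\}$, put $\langle u\rangle_s=k_0u-\lfloor k_0u\rfloor-(s-1)/2$, and define
$$I_s=\{u\in[0,1]:\langle u\rangle_s\in[0.2,0.3]\},$$
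$$\text{zone }s=\{i:\langle i/N\rangle_s\in[0.1,0.4]\},\qquad J_s=\{i:\langle i/N\rangle_s\in[0,0.5)\}.$$
Approximating $E(\Gamma\mid\xi)$ in $L^1$ by continuous functions shows that $E\{\Gamma1(\xi\in I_s)\}\to E\Gamma/10$ as $k_0\to\infty$. Fix $k_0$ so that both matrices are positive definite.

The sets $J_1,J_2$ partition the ranks. For large $N$, an interval of length $o(N)$ starting in $J_s$ misses zone $3-s$. Both zones lie within $[N/(10k_0),\,N-N/(10k_0)]$.

## S2 Proof of Theorem 1

We use four lemmas, whose proofs are deferred to Sections S3–S6. The first transfers statements from local values to $\hat\beta$.

**Lemma 1.** *Fix $s$. Let the event $\mathcal E_N(b)$ be determined measurably by $b$ and by the data $(Z,X,Y(0),Y(1))$ at the ranks outside zone $s$, in the ordering given by $b$. If $\mathrm{pr}\{\mathcal E_N(b)\}\to0$ for every local $b$, then $\mathrm{pr}\{\mathcal E_N(\hat\beta)\}\to0$.*

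Let $K^{(s)}$ be the largest $K$ such that no subclass of $\mathcal P_K$ disjoint from zone $s$ is pure. It is determined by the data outside that zone.

**Lemma 2.** *W.h.p., $K_{\max}$ is admissible and $K^{(1)}=K^{(2)}=K_{\max}$. This holds at each local $b$ and at $b=\hat\beta$.*

For an interval $B$ and $f\in\mathbb R^N$, define
$$T_B(f)=n_B(\hat f_B-\bar f_B),\qquad \hat f_B=\begin{cases}\sum_BZ_if_i/n_{1B},&n_{1B}>0,\\ \sum_Bp_if_i/\sum_Bp_i,&n_{1B}=0.\end{cases}$$
This is linear in $f$, vanishes on constants, and satisfies $|T_B(f)|\le n_B(\max_Bf-\min_Bf)$.

**Lemma 3.** *Let $\gamma>1$, and let $0<p_1\le\dots\le p_N<1$ be numbers with $\sum_i\{p_i(1-p_i)\}^{-\gamma}\le C_1N$. Let the $Z_i$ be independent Bernoulli$(p_i)$. On an event $\Omega$ of probability $1-o(1)$, $K_{\max}$ is admissible and its subclasses have sizes between $\log N$ and $M_N=CN^{1/(1+\gamma)}\log^3N$. For large $N$, every $f\in\mathbb R^N$ and every set $J$ of ranks,*
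$$E\Big|1_\Omega\sum_{B\in\mathcal P_{K_{\max}}:\,\min B\in J}T_B(f)\Big|\le C\Big(\sum_if_i^2/p_i\Big)^{1/2}+CM_N\|f\|_\infty\log^6N .$$
*The constants and the $o(1)$ term depend only on $\gamma$ and $C_1$.*

**Lemma 4.** *Suppose $E|Y(1)|^r<\infty$ for some $r\ge2$. For local $b$, let $m^b=E\{Y(1)\mid e(X;b)\}$. There are functions $g_N$ on $[0,1]$, with Lipschitz constant at most $\log N$, such that both $m^b$ and $g_N\{e(X;b)\}$ converge to $m_1$ in $L^r$.*

We treat the active treatment group, the control group being symmetric. For $i\in B$ let $\omega_i=n_B/n_{1B}$, or 0 if $n_{1B}=0$. Put
$$R_B(b)=\sum_{i\in B}\big(\omega_iZ_iY_i-m_{1i}-Z_i\varepsilon_{1i}/p_i\big).$$
In Steps 1 and 2, $b$ is local, the law is $\mathrm{pr}_b$, and the partition is $\mathcal P_{K_{\max}}$. By (S1.1) and Assumption 3, Lemma 3 applies w.h.p. conditionally on $\mathcal X$, with a fixed $C_1$.

**Step 1: the weights.** Call an array $(x_i)$ *negligible* if $N^{-1}\#\{i:|x_i|>\delta\}\to_p0$ for every $\delta>0$. Define $\nu>2$ by $1/\nu=1/r+1/(1+\gamma)$. Hölder's inequality gives
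$$(x_i)\text{ negligible and }\sum_i|x_i|^\nu=O_p(N)\quad\Longrightarrow\quad\sum_ix_i^2=o_p(N). \tag{S2.1}$$

By Hoeffding's inequality, the probability that some interval $B\ni i$ of length at least $\log N$ has $|n_{1B}/n_B-\bar p_B|>\delta$ is at most $\sum_{n\ge\log N}2n\exp(-2n\delta^2)\to0$. Since $p$ is monotone, $\sum_B\sum_{i\in B}|p_i-\bar p_B|\le M_N=o(N)$ on $\Omega$. At most $C_1\delta^\gamma N$ units have $p_i<\delta$. Hence $(\omega_i-1/p_i)$ is negligible.

Let $L_i$ count the ranks from $i$ through the first treated rank at or after $i$, or through $N$ if there is none. By monotonicity, $L_i$ is stochastically smaller than a geometric variable with parameter $p_i$. So $E(L_i^\gamma\mid\mathcal X)\le Cp_i^{-\gamma}$.

Cut a subclass $B$ with $n_{1B}\ge1$ after each treated unit. This gives at most $2n_{1B}$ pieces, and on a piece of length $a$ we have $\sum L_i^\gamma\ge a^{1+\gamma}/(1+\gamma)$. By convexity,
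$$\sum_BZ_i\omega_i^{1+\gamma}=n_B^{1+\gamma}/n_{1B}^\gamma\le C\sum_BL_i^\gamma .$$
Also $E(Z_ip_i^{-1-\gamma}\mid\mathcal X)=p_i^{-\gamma}$. Consequently,
$$\sum_iZ_i(\omega_i^{1+\gamma}+p_i^{-1-\gamma})=O_p(N). \tag{S2.2}$$

**Step 2: the remainder at a local value.** We claim that for $s=1,2$,
$$\sum_{B:\,\min B\in J_s}R_B(b)=o_p(\sqrt N). \tag{S2.3}$$
When $n_{1B}>0$,
$$R_B(b)=\sum_BZ_i\Big(\omega_i-\frac1{p_i}\Big)\{Y_i(1)-m_i^b\}+T_B(m^b)+\sum_B\Big(\frac{Z_i}{p_i}-1\Big)(m_{1i}-m^b_i). \tag{S2.4}$$

For the first term, condition on all pairs $(e(X_i;b),Z_i)$ in their original order. They determine the ranks, $K_{\max}$ and the weights. Under $\mathrm{pr}_b$, $Z$ is independent of $Y(1)$ given $e(X;b)$. So the variables $Y_i(1)-m_i^b$ are conditionally independent and centred, with variances $\sigma_i^2=\operatorname{Var}\{Y(1)\mid e(X;b)=p_i\}$. By Jensen's inequality, $\sum_i\sigma_i^r=O_p(N)$. The conditional variance of the sum is at most $\sum_i\{Z_i(\omega_i-1/p_i)\sigma_i\}^2$. This is $o_p(N)$ by (S2.1), (S2.2) and Hölder's inequality.

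For the second term, write $m_i^b=g_N(p_i)+f_i$. Monotonicity gives $\sum_B|T_B\{g_N(p)\}|\le M_N\log N=o(\sqrt N)$. By Lemma 4, $\sum_i|f_i|^r=o_p(N)$. Thus $\|f\|_\infty=o_p(N^{1/r})$, and $\sum_if_i^2/p_i=o_p(N)$ because $2/r+1/\gamma<1$. Assumption 3 gives $M_NN^{1/r}\log^6N=o(\sqrt N)$. Lemma 3 therefore bounds the contribution of $f$ by $o_p(\sqrt N)$.

The third terms add up to a sum over a bounded number of random intervals. Given $\mathcal X$, the summands are independent and centred. Their total variance is at most $\sum_i(m_{1i}-m_i^b)^2/p_i=o_p(N)$, again by Lemma 4. Kolmogorov's maximal inequality completes the proof of (S2.3), which then also holds under $\mathrm{pr}$.

**Step 3: the estimated parameter.** Let $\mathcal E_N(b)$ be the event that $K^{(3-s)}<\sqrt N$, or that the sum in (S2.3), taken over $\mathcal P_{K^{(3-s)}}$, exceeds $\delta\sqrt N$ in absolute value. For large $N$, this event is determined by $b$ and the data outside zone $3-s$. Its probability tends to zero at every local $b$, by Lemmas 2 and 3 and Step 2. Lemmas 1 and 2 therefore give (S2.3) at $b=\hat\beta$. Summing over $s$,
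$$\sum_B\frac{n_B}N\bar Y_{1B}=\frac1N\sum_i\Big\{m_{1i}+\frac{Z_i\varepsilon_{1i}}{e(X_i;\hat\beta)}\Big\}+o_p(N^{-1/2}).$$

The derivative in $b$ of $Z\varepsilon_1/e(X;b)$ is $-Z\varepsilon_1\{1-e(X;b)\}\dot\eta(X;b)/e(X;b)$. It is continuous in $b$. When $H(X)|b-\beta|\le1$, it is bounded by the integrable variable $3Z|\varepsilon_1|H(X)/e(X)$. Since $\max_iH(X_i)|\hat\beta-\beta|\to_p0$, the mean value theorem and dominated convergence show that the last display equals
$$\frac1N\sum_i\Big\{m_{1i}+\frac{Z_i\varepsilon_{1i}}{e(X_i)}\Big\}-E\{(1-e)\varepsilon_1\dot\eta(X;\beta)\}^\top(\hat\beta-\beta)+o_p(N^{-1/2}).$$
For the control group, the coefficient of $\hat\beta-\beta$ is $+E\{e\varepsilon_0\dot\eta(X;\beta)\}$. Subtraction gives (3.1), and Hölder's inequality gives $E\phi^2<\infty$.

For maximum likelihood in a correct model, $\psi=\dot\eta(X;\beta)(Z-e)$. Direct calculation gives $A=E\psi\psi^\top$ and $E\phi\psi=c$, which yields the stated variance. ∎

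## S3 Proof of Lemma 1

It suffices to consider $\hat\beta\in\mathcal B_N=\{b:|b-\beta|\le\varrho/\sqrt N\}$ for fixed $\varrho$. In this section units keep their original indices.

**Step 1: hiding some units.** Give unit $i$ the label $j\in\{1,\dots,k_0\}$ if $\xi_i$ lies in the $j$th component of $I_s$, and the label 0 otherwise. Let $\mathcal G$ be generated by the labels and the full data of the units labelled 0. Form a dummy sorted list by replacing the score $e(X_i;b)$ of each unit labelled $j\ge1$ by $q(u_j)$, where $u_j$ is the midpoint of that component. Replace the data of these units by a fixed value. The dummy list is $\mathcal G$-measurable.

Let $\delta=1/(50k_0)$. W.h.p., the empirical distribution function of the $\xi_i$ is uniformly within $\delta$ of the identity. By (S1.1) and uniform continuity of $F$, w.h.p. also $|F\{e(X_i;b)\}-\xi_i|\le\delta$ for all $i$ and all $b\in\mathcal B_N$.

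On these events, a unit with $F\{e(X_i;b)\}$ farther than $\delta$ from $I_s$ has label 0 and the same rank in both lists. Any other unit has $\xi_i$ within $2\delta$ of $I_s$, and its true rank divided by $N$ is within $3\delta$ of $\xi_i$. That rank is therefore in zone $s$. So w.h.p. the two lists agree outside zone $s$ for all $b\in\mathcal B_N$. We may thus assume that $\mathcal E_N(b)$ is $\mathcal G$-measurable, jointly with $b$.

We may take the pairs $(Z,X)$ with label $j\ge1$ to be the initial terms of an i.i.d. sequence $O_{j1},O_{j2},\dots$. These sequences do not depend on $N$, and are independent of each other and of $\mathcal G$. We restrict to the $\mathcal G$-measurable event, which holds w.h.p., that each label occurs at least $c_0N$ times.

By the choice of $k_0$, the vectors $\partial_w\psi(O_{jk};\beta)$ span $\mathbb R^d$ almost surely. Hence, outside an event of arbitrarily small probability, one of finitely many fixed $d$-tuples of them is linearly independent. It suffices to treat one tuple on the event that it is independent.

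Condition on the values of $(Z,V)$ for this tuple. Its $W$-values form a vector $w\in\mathbb R^d$ with a Lebesgue density. Equation (2.1) reads
$$\Psi_0(w;b)+\Psi_1(b)=0, \tag{S3.1}$$
where $\Psi_0$ is the sum over the tuple and $\Psi_1$ the sum over all other units. The pair $(\mathcal G,\Psi_1)$ is independent of the tuple. We also restrict to the event, which holds w.h.p., that $\Psi_1$ is $CN$-Lipschitz on $\mathcal B$.

**Step 2: anticoncentration.** For each fixed $a>0$ we claim that, uniformly for $b$ near $\beta$,
$$\mathrm{pr}\{|\Psi_1(b)|\le a\mid\mathcal G\}\le CN^{-d/2}. \tag{S3.2}$$
Let $\zeta_b=\sum_j\psi(O_{j1};b)$. If $v^\top\zeta_\beta$ is constant, so is each of its independent summands. By the fact about level sets in Section S1, $v^\top\partial_w\psi(O_{j1};\beta)=0$ almost surely for every $j$, and hence $v=0$.

Let $\tilde\zeta_b$ be the difference of two independent copies of $\zeta_b$. For a suitable continuous, compactly supported cutoff $0\le\chi\le1$, the matrix $E\{\tilde\zeta_b\tilde\zeta_b^\top\chi(\tilde\zeta_b)\}$ is positive definite at $\beta$. By continuity it is uniformly so near $\beta$. Thus, for some $u_0>0$,
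$$|E\exp(\mathrm iu^\top\zeta_b)|^2=E\cos(u^\top\tilde\zeta_b)\le1-c_0|u|^2\qquad(|u|\le u_0).$$
The conditional characteristic function of $\Psi_1(b)$ is therefore at most $\exp(-c_0N|u|^2)$ in modulus on this ball. Esseen's (1968) inequality states that every random vector $S$ in $\mathbb R^d$ satisfies
$$\sup_y\mathrm{pr}(|S-y|\le a)\le C(d,a,u_0)\int_{|u|\le u_0}|E\exp(\mathrm iu^\top S)|\,du .$$
This proves (S3.2).

**Step 3: change of variables.** The open set where $\partial_w\Psi_0(w;\beta)$ is nonsingular is a countable union of balls on each of which, for $b$ near $\beta$,
$$|\Psi_0(w;b)-\Psi_0(w';b)|\ge c_0|w-w'|,\qquad|\Psi_0|+|\partial_b\Psi_0|\le a .$$
The constants may depend on the ball and on the conditioning values, but not on $N$. It suffices to treat $w\in U$, where $U$ is the part of one such ball on which the density of $w$ is below a fixed constant.

If $(w,b)$ and $(w',b')$ in $U\times\mathcal B_N$ both solve (S3.1), then
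$$c_0|w-w'|\le|\Psi_0(w';b)-\Psi_0(w';b')|+|\Psi_1(b)-\Psi_1(b')|\le CN|b-b'| .$$
So on the solution set, $w$ is a $CN$-Lipschitz function of $b$, defined only where $|\Psi_1(b)|\le a$. Such a map multiplies outer Lebesgue measure by at most $(CN)^d$.

Integrate first over $w$ and then over $(\mathcal G,\Psi_1)$. The probability that $w\in U$ and (S3.1) has a root $b\in\mathcal B_N$ at which $\mathcal E_N(b)$ occurs is at most
$$CN^d\int_{\mathcal B_N}\mathrm{pr}\{\mathcal E_N(b),\ |\Psi_1(b)|\le a\}\,db\le C\int_{|t|\le\varrho}\mathrm{pr}\{\mathcal E_N(\beta+t/\sqrt N)\}\,dt,$$
by (S3.2). The right side tends to zero by dominated convergence. A further application of dominated convergence removes the conditioning on the tuple's values of $(Z,V)$. ∎

## S4 Proof of Lemma 2 and Theorem 2

We show that each of the following statements holds w.h.p., at every local $b$ and at $\hat\beta$.

(a) For fixed $\kappa'>\kappa$, every $\mathcal P_K$ with $K\ge\kappa'N/\log N$ has a pure subclass disjoint from both zones.

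(b) For fixed $0<\kappa'<\kappa$, no interval of length $\lfloor\log N/\kappa'\rfloor$ is pure.

(c) For some fixed $\kappa'>\kappa$, no pure interval of length $\lfloor\log N/\kappa'\rfloor$ meets a zone.

First let $b$ be local, and work under $\mathrm{pr}_b$ given $\mathcal X$.

For (a), assume by symmetry that $e_*=\operatorname{ess\,inf}e(X)$, and take $\kappa''\in(\kappa,\kappa')$. For small enough $\delta<1/(10k_0)$, w.h.p. $1-p_i\ge\exp(-\kappa'')$ for all $i\le\delta N$. These ranks contain at least $c_0N/\log N$ subclasses, each of size at most $\log N/\kappa'+1$. They are pure independently, each with probability at least $c_0N^{-\kappa''/\kappa'}$. A union bound over $K$ gives failure probability at most $N\exp(-c_0N^{1-\kappa''/\kappa'}/\log N)\to0$.

For (b) and (c), consider ranks on which $\max(p_i,1-p_i)\le\exp(-\kappa'')$ with $\kappa''>\kappa'$. The expected number of pure intervals of the stated length among them is $O(N^{1-\kappa''/\kappa'})\to0$. In (b), this applies w.h.p. to all ranks, with $\kappa''\in(\kappa',\kappa)$. In (c), the intervals lie in $[\delta N,(1-\delta)N]$ with $\delta=1/(20k_0)$. There, w.h.p. $q(\delta/2)\le p_i\le q(1-\delta/2)$. Since $q$ is strictly increasing, we can choose $\kappa''>\kappa'>\kappa$.

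Contiguity gives the same statements under $\mathrm{pr}$. Lemma 1 transfers (a) to $\hat\beta$ directly. It transfers (b) and (c) after we separate the intervals starting in $J_1$ from those starting in $J_2$.

Statements (a) and (b) prove Theorem 2. For Lemma 2, take $\kappa'$ from (c). By (a), $K^{(s)}<\kappa'N/\log N$. By (c), none of its subclasses that meet zone $s$ is pure, so $K^{(s)}$ is admissible. Since always $K^{(s)}\ge K_{\max}$, the two are equal. ∎

## S5 Proof of Lemma 3

We first bound the moments for one subclass.

**Lemma 5.** *Let the $Z_i$ be independent Bernoulli$(p_i)$, with $\max_Bp\le\rho\min_Bp$. Put $\mu=\sum_Bp_i$. With $C$ depending only on $\rho$,*
$$\operatorname{Var}T_B(f)\le C\sum_B\frac{f_i^2}{p_i},\qquad\Big|ET_B(f)-\sum_B\frac{p_i-\bar p_B}{\bar p_B}f_i\Big|\le C\min(1,\mu^{-1})\|f\|_B\|p-\bar p_B\|_B .$$

*Proof.* Let $g_i=f_i-\sum_Bp_jf_j/\mu$ and $S=n_{1B}$. Let $U=\sum_BZ_ig_i/S$, with $U=0$ if $S=0$. Then
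$$T_B(f)=n_BU+\sum_B(p_i-\bar p_B)f_i/\bar p_B,\qquad\sum_Bp_ig_i=0,\qquad\sum_Bp_ig_i^2\le\sum_Bp_if_i^2 .$$
If $S\ge\mu/2$, then $U^2\le4\mu^{-2}(\sum Z_ig_i)^2$. Otherwise we use $U^2\le\sum Z_ig_i^2$ and the Chernoff bound
$$\mathrm{pr}(S<\mu/2\mid Z_i=1)\le\mathrm{pr}(S<\mu/2)\le\exp(-\mu/8).$$
Hence $EU^2\le C\mu^{-2}\sum p_if_i^2$, which gives the variance bound.

Next, $EU=\sum p_ig_i(a_i-\bar a_B)$, where $a_i=E(1+S-Z_i)^{-1}$. For $i\ne j$ and $S'=S-Z_i-Z_j$,
$$a_i-a_j=(p_i-p_j)\,E\frac1{(1+S')(2+S')} .$$
The last expectation equals $\int_0^1tE(1-t)^{S'}dt$, which is at most $\int_0^1t\exp\{-t(\mu-2)\}dt\le C\min(1,\mu^{-2})$. Summing squares over pairs gives $\|a-\bar a_B\|_B\le C\min(1,\mu^{-2})\|p-\bar p_B\|_B$. Finally $\sum p_i^2g_i^2\le\rho^2\bar p_B^2\|f\|_B^2$, and Cauchy–Schwarz gives the stated bound on $n_B|EU|$. ∎

**Step 1: a deterministic range for $K_{\max}$.** Let $\lambda(K)$ be the expected number of pure subclasses in $\mathcal P_K$. Define
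$$K_+=\max\{K:\lambda(K)\le\log^2N\},\quad\ell=\lfloor N/K_+\rfloor,\quad M=\lceil\ell\log^3N\rceil,\quad K_-=\lceil N/M\rceil .$$
By independence, $\mathrm{pr}(K_{\max}>K_+)\le N\exp(-\log^2N)\to0$.

All but at most one subclass of $\mathcal P_{K_+}$ have their $p_i$ on one side of $1/2$. Hence $\{N/(\ell+1)-1\}2^{-\ell-1}\le\log^2N$, which forces $\ell\ge\log N$ for large $N$.

Let $a_n(i)=\prod_{t=i}^{i+n-1}(1-p_t)$, set to 0 if $i+n-1>N$. This is the probability of $n$ consecutive controls starting at $i$, and it is nonincreasing in $i$. Each bound below for controls also holds for treated units, by reversing the ranks.

Take any $K$ and put $n=\lfloor N/K\rfloor$. A subclass other than the first consists of controls with probability at most $n^{-1}\sum a_n(i)$, the sum being over the preceding subclass. Since $a_n(i)\le\exp(-np_i)\le C(np_i)^{-\gamma}$, we obtain $\lambda(K)\le2+CNn^{-1-\gamma}$. It follows that $\ell\le CN^{1/(1+\gamma)}$, so $M\le M_N$.

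Conversely, for $i\in B\in\mathcal P_{K_+}$, $a_{\ell+1}(i)$ is at most the probability that $B$ consists of controls. So $\sum_ia_{\ell+1}(i)\le(\ell+1)\log^2N$. If $a_\ell(i+1)\ge1/N$, monotonicity gives $1-p_i\ge N^{-1/\ell}\ge1/3$. Thus $a_\ell(i+1)\le1/N+3a_{\ell+1}(i)$, and
$$\sum_ia_\ell(i)\le C\ell\log^2N. \tag{S5.1}$$

In particular, $a_\ell(i)\le1/3$ for $i\ge3C\ell\log^2N$. For large $N$, an interval of length $\lfloor M/2\rfloor$ contains at least $2\log N$ disjoint intervals of length $\ell$ beyond that rank. So with probability at least $1-2/N$, no interval of length $\lfloor M/2\rfloor$ is pure. In that case $K_-$ is admissible.

Let $\Omega$ be the event that $K_-$ is admissible and $K_{\max}\le K_+$. For $K\in[K_-,K_+]$ all subclass sizes lie in $[\ell,M]$. This proves the first assertion.

**Step 2: there are few long runs.** We have $\ell p_{i-1}\le\log\{1/a_\ell(i)\}$, and $a\log(1/a)\le a\log N+1/N$ for $a\in[0,1]$. By (S5.1), the expected number of maximal control runs of length at least $\ell$ is therefore
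$$a_\ell(1)+\sum_{i\ge2}p_{i-1}a_\ell(i)\le C\log^3N .$$

Divide the ranks into consecutive cells of length $M$, the last possibly shorter. Let $\mathcal C_j$ be the union of cells $j$ and $j+1$. Let $\mathcal A_j$ be the event that a pure interval of length $\ell$ meets $\mathcal C_j$. Except with probability at most $2/N$, every run meets at most two cells. Hence
$$\sum_j\mathrm{pr}(\mathcal A_j)\le C\log^3N. \tag{S5.2}$$
The event $\mathcal A_j$ depends only on cells $j-1,\dots,j+2$. So $\mathcal A_j$ and $\mathcal A_k$ are independent when $|j-k|\ge4$.

**Step 3: centring.** Call $B$ *regular* if $\max_Bp\le2\min_Bp$. In any partition into intervals,
$$\sum_B\log(\max\nolimits_Bp/\min\nolimits_Bp)\le\log(1/p_1)\le C\log N .$$
So there are at most $C\log N$ irregular subclasses, and for $K\in[K_-,K_+]$ each has $|T_B(f)|\le2M\|f\|_\infty$. For regular $B$, Lemma 5 gives
$$|ET_B(f)|\le CM\|f\|_\infty\log(\max\nolimits_Bp/\min\nolimits_Bp).$$
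Let $D_j(K)$ be the sum of $T_B(f)-ET_B(f)$ over the regular $B\in\mathcal P_K$ whose first rank lies in both $J$ and cell $j$. Uniformly in $K\in[K_-,K_+]$, the sum in the lemma, taken over $\mathcal P_K$, differs from $\sum_jD_j(K)$ by at most $CM\|f\|_\infty\log N$.

For fixed $K$, $D_j(K)$ is a centred function of the treatments in $\mathcal C_j$. At most $M/\ell+1$ subclasses start in a cell. With Lemma 5, this gives
$$ED_j(K)^2\le C\sum_{i\in\mathcal C_j}f_i^2/p_i,\qquad|D_j(K)|\le\tau:=CM\|f\|_\infty\log^3N. \tag{S5.3}$$

**Step 4: the effect of selecting $K$.** For a set $S$ of ranks, let $K[S]$ be the largest $K\in[K_-,K_+]$ such that no subclass disjoint from $S$ is pure, or $K_-$ if there is none. It depends only on the treatments outside $S$, and $K[\emptyset]=K_{\max}$ on $\Omega$. Outside $\mathcal A_j$ no subclass meeting $\mathcal C_j$ is pure, so $K[S\cup\mathcal C_j]=K[S]$ for every $S$.

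Put $\Lambda_j=D_j(K[\mathcal C_j])$ and $\Lambda_{jk}=D_j(K[\mathcal C_j\cup\mathcal C_k])$. Then
$$E\Big|\sum_jD_j(K[\emptyset])-\sum_j\Lambda_j\Big|\le2\tau\sum_j\mathrm{pr}(\mathcal A_j).$$
Conditioning on the treatments outside $\mathcal C_j$ shows that $\Lambda_j$ obeys the second moment bound in (S5.3).

Now let $|j-k|\ge4$. Given the treatments outside $\mathcal C_k$, both $\Lambda_k$ and $\Lambda_{kj}$ have mean zero, while $\Lambda_{jk}$ is fixed. The same holds with $j$ and $k$ exchanged. Therefore
$$E\Lambda_j\Lambda_k=E(\Lambda_j-\Lambda_{jk})(\Lambda_k-\Lambda_{kj}).$$
The first factor vanishes outside $\mathcal A_k$, and the second outside $\mathcal A_j$. So the right side is at most $4\tau^2\mathrm{pr}(\mathcal A_j)\mathrm{pr}(\mathcal A_k)$. Using Cauchy–Schwarz for the pairs with $|j-k|\le3$, we obtain
$$E\Big(\sum_j\Lambda_j\Big)^2\le C\sum_if_i^2/p_i+4\tau^2\Big\{\sum_j\mathrm{pr}(\mathcal A_j)\Big\}^2 .$$
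Together with (S5.2), this proves the lemma. ∎

## S6 Proof of Lemma 4

Lipschitz functions are dense in $L^r$ of the law of $e(X)$. We can therefore choose $g_N$ with Lipschitz constant at most $\log N$ and $g_N\{e(X)\}\to m_1$ in $L^r$. Since
$$E|e(X;b)-e(X)|^r\le E|e(X;b)-e(X)|^2=O(1/N),$$
also $g_N\{e(X;b)\}\to m_1$ in $L^r$. Conditional expectation is a contraction, so $E\{m_1\mid e(X;b)\}\to m_1$ in $L^r$.

It remains to show that $E\{\varepsilon_1\mid e(X;b)\}\to0$. Its $r$th powers are uniformly integrable, so $L^1$ convergence suffices. Its $L^1$ norm is the total variation norm of the image of the signed measure $E(\varepsilon_1\mid X=x)\,\mathrm{pr}(dx)$ under $\pi(\cdot;b)$. At $b=\beta$ this image is zero. We show that it is continuous in total variation at $\beta$.

By dominated convergence, we may fix $V=v$. The signed measure then has an integrable density in $w$, which vanishes almost everywhere outside the open set where $\partial_w\pi(w,v;\beta)\ne0$. Approximate this density in $L^1$ by a finite sum of continuous functions supported on compact intervals in that set. Near each such interval, $\pi(\cdot,v;b)$ is a diffeomorphism for $b$ near $\beta$, and it converges in $C^1$ as $b\to\beta$. The image densities therefore converge in $L^1$, by the change of variables formula. Taking images does not increase the approximation error, so the claim follows. ∎

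## S7 Proof of Proposition 1

Choose $r'>r$ and $\gamma'>\gamma$ with $1/r'+1/(1+\gamma')>1/2$. Let $u_0=1$, $u_j=\exp(-j!)$ for $j\ge1$, and $a_j=u_j^{1/\gamma'}$. For a uniform variable $\xi$, set
$$e=a_j(1+\xi)/4\qquad\text{when }u_{j+1}<\xi\le u_j .$$
Then $e\le1/2$, $e$ is strictly increasing in $\xi$, and $Ee^{-\gamma}\le C\sum_ju_j^{1-\gamma/\gamma'}<\infty$. Take $X=W=\operatorname{logit}e$ and $\pi(w;b)=\operatorname{expit}(bw)$, fitted by maximum likelihood. Conditions S1–S3 hold with $\beta=1$. W.h.p. $\hat\beta>0$, so the units are sorted by $\xi$.

Let $N_j=\lfloor1/(ju_ja_j)\rfloor$ and $\delta_j=j/(N_ja_{j-1})$. Along $N=N_j$,
$$a_{j-1}=N^{-o(1)},\qquad\delta_j=N^{-1+o(1)},\qquad Nu_j=N^{1/(1+\gamma')+o(1)} .$$
Choose $j_0$ so that $N_j\ge1$ and $u_j+\delta_j<u_{j-1}$ for $j\ge j_0$. With an independent symmetric sign $\epsilon$, put
$$Y(0)=0,\qquad Y(1)=\epsilon\sum_{j\ge j_0}\delta_j^{-1/r'}1(u_j<\xi\le u_j+\delta_j).$$
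Then $\Delta=0$ and $E|Y(1)|^r=\sum\delta_j^{1-r/r'}<\infty$. Also $E\phi^2\le4\sum\delta_j^{1-2/r'}/a_{j-1}<\infty$.

At $N=N_j$, the expected number of treated units with $\xi\le u_j$ is at most $1/j$. The expected number with $\xi\in(u_j,u_j+\delta_j]$ is at least $j/4$. So w.h.p. the first treated unit lies in the latter interval, and its rank is $L=N^{1/(1+\gamma')+o(1)}=o(\sqrt N)$. Units with $\xi>u_j$ have $a_{j-1}/4\le e\le1/2$. W.h.p. their runs therefore have length at most $C\log N/a_{j-1}<L$.

On these events, $K$ is admissible exactly when $\lfloor N/K\rfloor\ge L$. Thus $K_{\max}=\lfloor N/L\rfloor>L$, which implies $\lfloor N/K_{\max}\rfloor=L$. The first subclass contains exactly one treated unit. Its contribution to $\sqrt N\hat\Delta_{FS}$ has absolute value
$$N^{-1/2}L\delta_j^{-1/r'}=N^{1/r'+1/(1+\gamma')-1/2+o(1)}\to\infty .$$
The sign of this contribution is symmetric and independent of all other terms. So $\sqrt N|\hat\Delta_{FS}|$ is at least this large with probability at least $1/2-o(1)$. ∎

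## S8 Proof of Theorem 3

By Section S4, $K$ is admissible w.h.p., both under local laws and at $\hat\beta$. The subclasses have size $o(N)$. It therefore suffices to prove (S2.3) for $\mathcal P_K$ under $\mathrm{pr}_b$. Lemma 1 then applies directly, and the Taylor expansion in Section S2 is unchanged. By (S1.1), we may assume $c_0\le p_i\le1-c_0$.

Put $Q(f)=\sum_{B\in\mathcal P_K}\|f-\bar f_B\|_B^2$. Sorting does not increase Euclidean distance, and $q$ is Lipschitz. With $\xi_{(i)}$ the order statistics of the $\xi_i$, this gives
$$\sum_i\{p_i-q(i/N)\}^2\le2|b-\beta|^2\sum_iH(X_i)^2+C\sum_i(\xi_{(i)}-i/N)^2=O_p(1). \tag{S8.1}$$
Hence $Q(p)=O_p(1+N/K^2)=o_p(N)$. We now bound the three terms of (S2.4).

For the first term, split according to whether $n_{1B}\ge n_B\bar p_B/2$, and use the Chernoff bound on the complement. This gives
$$E\{Z_i(\omega_i-1/p_i)^2\mid\mathcal X\}\le C\{(p_i-\bar p_B)^2+K/N\}.$$
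For any $a>0$, the conditional variance found in Section S2 thus has expectation, given $\mathcal X$, at most
$$Ca\{Q(p)+K\}+C\sum_i\sigma_i^21(\sigma_i^2>a).$$
The variables $\operatorname{Var}\{Y(1)\mid e(X;b)\}$ are uniformly integrable, so this conditional variance is $o_p(N)$. The third term is handled as before, using Lemma 4 with $r=2$.

For the second term, apply Lemma 5 to $m^b$ centred within each subclass. Given $\mathcal X$, the sum has variance at most $CQ(m^b)$ and squared mean at most $CQ(m^b)Q(p)$.

In case (i), $Q(p)=O_p(1)$, and Lemma 4 gives
$$Q(m^b)\le2\sum_i\{m_i^b-g_N(p_i)\}^2+2Q(p)\log^2N=o_p(N).$$
In case (ii), the Hölder condition and Jensen's inequality give $Q(m^b)\le CN^{1-\alpha}Q(p)^\alpha=o_p(N)$. Moreover,
$$Q(m^b)Q(p)/N=O_p(N^{-\alpha}+N/K^{2+2\alpha})=o_p(1).$$
This proves (S2.3) in both cases.

For sharpness, let $e$ be uniform on $(1/4,3/4)$. Take $X=W=\operatorname{logit}e$, $\pi(w;b)=\operatorname{expit}(bw)$, $Y(1)=e$ and $Y(0)=0$. The regressions in (ii) are uniformly Lipschitz, $c=0$ and $\phi=e-\Delta$. W.h.p. the ordering is that of $b=\beta=1$, and
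$$N(\hat\Delta_K-\Delta)-\sum_i\phi_i=\sum_BT_B(p).$$
Here $1/\bar p_B\ge4/3$ and the subclass sizes diverge. By Lemma 5, the right side has conditional mean at least $Q(p)$ for large $N$, and conditional variance at most $CQ(p)$. Since $q$ is linear, (S8.1) gives $Q(p)\ge c_0N/K^2$ w.h.p. When $K=O(N^{1/4})$, the right side therefore exceeds $c_0\sqrt N$ w.h.p., and (3.1) fails. ∎

## S9 Proof of Theorem 4

Work first under $\mathrm{pr}_b$ for local $b$. For $i\in B\in\mathcal P_{K_{\max}}$, put
$$x_i=\omega_iZ_i(Y_i-\bar Y_{1B})+\bar Y_{1B}-Z_i\varepsilon_{1i}/e(X_i)-m_{1i}.$$
On $\Omega$,
$$\sum_Bn_{1B}|\bar Y_{1B}-g_N(\bar p_B)|\le\sum_B\Big|\sum_{i\in B}Z_i\{Y_i(1)-m_i^b\}\Big|+\sum_i|m^b_i-g_N(p_i)|+M_N\log N .$$
Condition as in Step 2 of Section S2. The first sum on the right then has mean at most $(K_{\max}\sum_i\sigma_i^2)^{1/2}=o_p(N)$. The other two terms are also $o_p(N)$.

By Step 1 of Section S2, $n_{1B}/n_B$ is bounded away from zero outside an arbitrarily small fraction of the units. Also $\sum_i|g_N(\bar p_B)-m_{1i}|=o_p(N)$ by Lemma 4. Thus $(\bar Y_{1B}-m_{1i})$ is negligible. So is $(\omega_i-1/e(X_i))$, by (S1.1), and hence so is $(x_i)$.

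Jensen's inequality and $\omega_i\ge1$ give
$$\sum_B|\omega_iZ_i(Y_i-\bar Y_{1B})+\bar Y_{1B}|^\nu\le C\sum_BZ_i\omega_i^\nu|Y_i|^\nu,$$
where the sums are over the units of one subclass. By (S2.2), (S1.1) and Hölder's inequality, $\sum_i|x_i|^\nu=O_p(N)$. Therefore $\sum_ix_i^2=o_p(N)$ by (S2.1).

Split this sum according to whether $\min B\in J_1$ or $J_2$. The argument of Step 3 in Section S2 transfers the bound to $\hat\beta$. With the same result for the controls and Theorem 1, we obtain $N^{-1}\sum_i(\hat\phi_i-\phi_i)^2\to_p0$.

The likelihood score is continuous in $b$ and bounded by $H$, so $N^{-1}\sum_i|\psi(Z_i,X_i;\hat\beta)-\psi_i|^2\to_p0$. The empirical second moments in the least squares problem thus converge to $E\phi^2$, $c$ and $A$. Since $A$ is nonsingular, $\hat\sigma^2\to_pE\phi^2-c^\top A^{-1}c=\sigma^2$. ∎
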